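# Exact Mixing Thresholds and Minimax Uniform Rates for Damped Kernel Averages of Scalar Diffusion Processes: A Local Time Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanaya (2017) derived the uniform rate $\sqrt{(\log T)/Th}$ for damped kernel averages of a stationary scalar diffusion with strong mixing coefficients $O(s^{-\beta})$. His theorem requires $\beta\ge5(1+\theta)/(1-\theta)$ when $h\gg T^{-\theta}\log T$. We show that the exact requirement is $\beta\ge3/2$. For each smaller $\beta$, each admissible damping function and suitable bandwidths, every estimator misses this rate at some fixed diffusion with bounded Lipschitz coefficients. We also find, for all $\beta>0$, the minimax uniform rates on the real line for the three components of the damped Nadaraya-Watson estimators. The targets are twice differentiable and the coefficients grow at most linearly, but no moments or uniform ellipticity are assumed. The denominator is treated at every sampling interval $\Delta\le1$, and the two numerators under sufficiently frequent sampling. The rates change at $\beta=2/3$ for the drift numerator, at $\beta=1$ for the diffusion numerator, and, under frequent sampling, at $\beta=3$ for the denominator.

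Keywords: Diffusion process; minimax lower bound; strong mixing; uniform convergence.
JEL codes: C14; C22; C58.

## 1 Introduction

This paper determines how much mixing is needed for uniform kernel estimation of a stationary diffusion
$$dX_s=\mu(X_s)\,ds+\sigma(X_s)\,dW_s \tag{1}$$
with invariant density $\pi$, observed at times $0,\Delta,\dots,n\Delta=T$. Kanaya (2017; henceforth K17) estimates $\mu$ and $\sigma^2$ by $\hat\Psi_\mu/\hat\Pi$ and $\hat\Psi_{\sigma^2}/\hat\Pi$, where, up to the range of summation,
$$\hat\Pi(x):=\frac1n\sum_{j<n}K_h(X_{j\Delta}-x)B(X_{j\Delta}),$$
$$\hat\Psi_\mu(x):=\frac1T\sum_{j<n}K_h(X_{j\Delta}-x)B(X_{j\Delta})[X_{(j+1)\Delta}-X_{j\Delta}],$$
and $\hat\Psi_{\sigma^2}$ is defined like $\hat\Psi_\mu$ with squared increments. Here $K_h(z):=K(z/h)/h$, and $B$ is a *damping function*.

K17 bounds the errors of these components, as estimators of $B\pi$, $B\mu\pi$ and $B\sigma^2\pi$, uniformly on $\mathbb R$. If the mixing coefficients are $O(s^{-\beta})$, his drift theorem needs $\beta>7.5$ to give the rate $(\log T/T)^{2/5}$. For small $\beta$, his bounds are no better than $T^{-2\beta/(25+5\beta)}$.

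We find the limit of possible improvement. Put $\gamma:=\beta/(1+\beta)$ and
$$r_T:=\begin{cases}T^{-\gamma},&\beta<1,\\ \sqrt{(\log T)/T},&\beta=1,\\ T^{-1/2},&\beta>1,\end{cases}\qquad
\rho_T:=\begin{cases}T^{-2\gamma/3},&\beta<3,\\ \sqrt{(\log\log T)/T},&\beta=3,\\ T^{-1/2},&\beta>3.\end{cases}$$
Under the smoothness and growth conditions of Section 2, the minimax uniform rates are as follows.

| Target | Sampling | Minimax rate |
|---|---|---|
| $B\pi$ | $\Delta\le1$ | $(\log n/n)^{2/5}+\rho_T$ |
| $B\mu\pi$ | $\Delta\le T^{-4/5}$, $\log n=O(\log T)$ | $(\log T/T)^{2/5}+T^{-\gamma}$ |
| $B\sigma^2\pi$ | $\Delta\le T^{-1}$ | $r_T$ |

The damped estimators attain these rates with bandwidths that do not depend on $\beta$. We also show that the mixing condition in the general variance bound of K17 can be lowered to $\beta\ge3/2$ and no further. These results concern the three components. We make no claim about minimax rates for their ratios.

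The exponents have a simple explanation. A path of length $T$ can miss a half-line of invariant mass $T^{-\gamma}$, so the normalization of $\pi$ is uncertain by that amount. Since K17 places no lower bound on $\sigma$, the missed mass can also sit in a peak of width $T^{-\gamma/3}$ and height $T^{-2\gamma/3}$. Such a peak requires both $\mu$ and $\sigma$ to be small, so it affects only the denominator.

Much is known when mixing is fast. Root-$T$ estimation of $\pi$ from a continuous path is classical (Kutoyants, 2004). Van der Vaart and van Zanten (2005) characterize when the local time estimator is uniformly asymptotically Gaussian. For a fixed, continuously observed process with $\beta>3$, the rate $T^{-1/2}$ follows from their Corollary 2.7 and our Lemmas 1–2. Aeckerle-Willems and Strauch (2018) obtain minimax sup-norm rates for the density-weighted drift. Amorino and Gloter (2022) obtain pointwise minimax rates for $\pi$ from discrete data. The last two papers prove these rates for uniformly elliptic, geometrically mixing processes.

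For slower mixing, Löcherbach, Loukianova and Loukianov (2011) and Dexheimer, Strauch and Trottner (2020) give deviation and moment bounds, and Béthencourt (2021) gives stable limits for additive functionals. The exponent $\gamma$ is familiar from laws of large numbers for mixing sequences (Rio, 2017). Bu, Kim and Wang (2023) derive uniform upper bounds for ratio estimators of recurrent diffusions. To our knowledge, the slow-mixing minimax rates and the thresholds above are new.

Section 2 lists the conditions, and Section 3 studies local times and sampling errors. Section 4 proves the threshold $3/2$, and Section 5 gives the minimax rates. The Appendix contains the proofs.

## 2 Framework

Fix $\beta>0$ and $A\ge1$. We use the following conditions.

**A1.** $\mu$ and $\sigma>0$ are twice continuously differentiable on $\mathbb R$, and $X$ is a recurrent, strictly stationary solution of (1).

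**A2.** The strong mixing coefficients satisfy $\alpha(s)\le As^{-\beta}$ for $s>0$.

**A3.** $|\mu(x)|+\sigma(x)\le A(1+|x|)$, $\ |\mu'(x)|+|\sigma'(x)|\le A(1+|x|)^A$, and $\pi\le A$.

**A4($\psi$).** $|B\psi|\le A$, and $H:=B\psi\pi$ is twice differentiable with $|H|+|H''|\le A$.

**B1.** $B>0$ has two bounded continuous derivatives, and $\sup_xB(x)(1+|x|)^q<\infty$ for every $q$.

**B2.** $K$ has bounded variation, $\int K=1$, $\int uK(u)du=0$ and $\int u^2|K(u)|du<\infty$.

These are uniform versions of the conditions of K17, with A3 corresponding to his linear growth case. His example $B(x)=e^{-cx^2}$ satisfies B1. For $\psi\in\{1,\mu,\sigma^2\}$, let $\mathcal P_\psi(\beta,A)$ be the class of processes satisfying A1–A3 and A4($\psi$).

Put $\ell:=\sigma^2\pi$, so that $\ell'=2\mu\pi$. Let $x_0$ be the median of $\pi$, and define
$$S(x):=\int_{x_0}^x\frac{dz}{\ell(z)},\qquad \bar S:=1+|S|,\qquad M(x):=\min\Big\{\int_{-\infty}^x\pi,\int_x^\infty\pi\Big\}.$$
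Under A1, the scale function $S$ maps $\mathbb R$ onto $\mathbb R$. The transition semigroup $P_t$ is symmetric on $L^2(\pi)$. Its Dirichlet form is $\mathcal E(f)=\frac12\int\ell f'^2$, defined on all locally absolutely continuous $f\in L^2(\pi)$ for which the integral is finite.

**Asymptotic Scheme:** Throughout, $T=n\Delta\to\infty$, $\Delta\le1$ and $h\le1$. We write $\|\cdot\|$ for the supremum norm on $\mathbb R$, and use $\pi$ also for the invariant measure. All constants $c,C$ and all $O_p$ statements are uniform over the processes satisfying the stated conditions.

## 3 Local Times of Mixing Diffusion Processes

In one dimension, mixing is a relation between scale and tail mass. The following lemma is a form of known results on weak Poincaré inequalities (Röckner and Wang, 2001; Barthe, Cattiaux and Roberto, 2005).

**Lemma 1.** *Suppose A1.*

*(i) Under A2, $M\le C\bar S^{-\gamma}$, and $\pi\{\bar S\ge y\}\le Cy^{-\gamma}$ for $y>0$.*

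*(ii) Let $M_0(x):=\pi([x,\infty))$ for $x>0$ and $M_0(x):=\pi((-\infty,x])$ for $x<0$. If $|S(x)-S(0)|M_0(x)^{1/\gamma}\le C_1$ for all $x\neq0$, then $\alpha(s)\le4(16C_1\beta/s)^\beta$.*

The next lemma separates the numerators from the denominator.

**Lemma 2.** *Under A1, A2 and A4($\psi$), $|H|\le C\bar S^{-2\gamma/3}$. If A3 and B1 also hold and $\psi\in\{\mu,\sigma^2\}$, then $|H|\le C\bar S^{-\gamma}$.*

Let $L_T(x)$ be the semimartingale local time of $S(X)$ at level $S(x)$. Then
$$\int_0^Tf(X_s)ds=\int f(x)L_T(x)\pi(x)dx. \tag{2}$$
Write $\Lambda_T:=1\vee\|L_T/T\|$ and $\varpi(t):=\log(e+|\log t|)$.

**Theorem 1.** *Under A1 and A2, $\Lambda_T=O_p(1)$ and $L_T(x_0)/T-1=O_p(r_T)$. For any deterministic $y=y_T\ge1$, simultaneously for all $x\in\mathbb R$,*
$$\frac{|L_T(x)-L_T(x_0)|}{T}\le O_p(1)\min\Big\{1,\sqrt{\bar S(x)\,\varpi(\bar S(x)/y)/T}\Big\}. \tag{3}$$

To pass to discrete data, define
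$$D(f):=\sum_{j<n}f(X_{j\Delta})-\Delta^{-1}\int_0^Tf(X_s)ds.$$
Altmeyer and Chorowski (2018) bound this error in $L^2$ by spectral calculus. We extend that idea to a deviation bound, which needs neither mixing nor growth conditions.

**Theorem 2.** *Suppose A1. For $a,\varepsilon>0$ there is $C=C(a,\varepsilon)$ such that, for $n\ge2$ and every Borel $f$ with $|f|\le1$,*
$$\Pr\Big[|D(f)|>C\Big(\Lambda_T\,n\log n\int f^2\pi\Big)^{1/2}+Cn^\varepsilon\Big]\le Cn^{-a}.$$

## 4 General Convergence Results and Their Limits

Consider
$$G_\psi(x):=\frac1n\sum_{j<n}K_h(X_{j\Delta}-x)(B\psi)(X_{j\Delta}),\qquad \bar G_\psi(x):=E\,G_\psi(x),$$
so that $G_1=\hat\Pi$. The central estimate of K17 is
$$\|G_\psi-\bar G_\psi\|=O_p\big(\sqrt{(\log T)/Th}\big), \tag{4}$$
stated for $(\log T)/T^\theta h\to0$ and $\beta\ge5(1+\theta)/(1-\theta)$. It is equation (52) there, in the numbering of the working paper. For $\beta<3$, put
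$$v_T(h):=T^{-1/2}\big(h\vee T^{-\gamma/3}\big)^{(1-3/\beta)/2}=\min\Big\{\rho_T,\sqrt{h^{1-3/\beta}/T}\Big\}.$$

**Theorem 3.** *Suppose A1, A2, A4($\psi$) and B2, and let $h\ge n^{-\theta}$ for some $\theta\in(0,1)$. Then*
$$\|G_\psi-\bar G_\psi\|=O_p\big(\sqrt{(\log n)/nh}+\rho_T\big).$$
*If $1<\beta<3$, then $\rho_T$ may be replaced by $v_T(h)$. If A3 and B1 hold and $\psi\in\{\mu,\sigma^2\}$, then for every $\beta$ it may be replaced by $r_T$.*

Statement (4) concerns one fixed process, so alternatives that change with $T$ cannot refute it. We therefore prove a lower bound at a single process, in the spirit of the individual lower rates of Antos, Györfi and Kohler (2000).

**Theorem 4.** *Suppose B1 and B2. Let $0<\beta<3$, and let $A$ be sufficiently large given $\beta$ and $B$. Take any sequences $h\to0$ and $\varepsilon_n\to0$, and any estimators $\tilde G_n$ based on the whole path $\{X_s\}_{s\le T}$. Then one process in $\mathcal P_1(\beta,A)$, with smooth, bounded and Lipschitz coefficients, satisfies*
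$$\limsup_{n\to\infty}\Pr\big[\|\tilde G_n-\bar G_1\|\ge\varepsilon_nv_T(h)\big]\ge1/4.$$
*The same assertion holds with target $B\pi$ and rate $\rho_T$.*

**Corollary 1 (Exact Threshold).** *Suppose B1 and B2, and fix $\theta\in(0,1)$. Say that (4) is valid if it holds for every $A$, $\psi$ and process satisfying A1, A2 and A4($\psi$).*

*(i) For $h=T^{-\theta}$, (4) is valid if and only if*
$$\beta\ge\min\Big\{\frac32,\ \frac{3(1-\theta)}{1+3\theta}\Big\}.$$

*(ii) It is valid for all $h\to0$ with $(\log T)/T^\theta h\to0$ if and only if $\beta\ge3/2$.*

*In both parts, the counterexamples have $\psi=1$ and satisfy A3.*

**Remark 1.** No result of K17 is used in our proofs. In particular, we avoid two steps that are not correct as written. The modulus of continuity in his (15) cannot hold on $[0,\infty)$, because Brownian increments over disjoint intervals of equal length are i.i.d. normal. The Cauchy-Schwarz step in his (65) gives order $h$ rather than $h^2$. Corollary 1 shows that (4) is nevertheless true under his conditions.

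## 5 Minimax Uniform Rates of the Nadaraya-Watson Components

**Theorem 5 (Drift and Diffusion Numerators).** *Suppose B1 and B2. Let $h\ge n^{-\theta}$ and $\Delta\le n^{-\kappa}$ for some $\theta\in(0,1)$ and $\kappa>0$. For every $\beta>0$, uniformly over $\mathcal P_\mu(\beta,A)$ and $\mathcal P_{\sigma^2}(\beta,A)$ respectively,*
$$\|\hat\Psi_\mu-B\mu\pi\|=O_p\big(h^2+\sqrt\Delta+\sqrt{(\log n)/Th}+r_T\big),$$
$$\|\hat\Psi_{\sigma^2}-B\sigma^2\pi\|=O_p\big(h^2+\sqrt\Delta+\sqrt{(\log n)/nh}+r_T\big).$$

We say that an estimator *attains the minimax rate* $a_n$ for $H=B\psi\pi$ if its uniform error is $O_p(a_n)$ over $\mathcal P_\psi(\beta,A)$ and, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\tilde H}\ \sup_{\mathcal P_\psi(\beta,A)}\Pr\big[\|\tilde H-H\|\ge ca_n\big]>0.$$
The infimum is over all estimators based on $X_0,X_\Delta,\dots,X_{n\Delta}$.

**Theorem 6 (Minimax Rates).** *Suppose B1 and B2. Let $\beta>0$, and let $A$ be sufficiently large given $\beta$ and $B$.*

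*(i) For any $\Delta\le1$, $\hat\Pi$ with $h=(\log n/n)^{1/5}$ attains the minimax rate $(\log n/n)^{2/5}+\rho_T$.*

*(ii) If $\Delta\le T^{-4/5}$ and $\log n=O(\log T)$, then $\hat\Psi_\mu$ with $h=(\log T/T)^{1/5}$ attains the minimax rate $(\log T/T)^{2/5}+T^{-\gamma}$.*

*(iii) If $\Delta\le T^{-1}$, then $\hat\Psi_{\sigma^2}$ with $h=(\log n/n)^{1/5}$ attains the minimax rate $r_T$.*

*The lower bounds in (ii) and (iii) hold even if the whole path is observed and $\sigma\equiv1$ is known.*

Thus, in the setting of (ii), the usual rate $(\log T/T)^{2/5}$ is attainable exactly when $\beta\ge2/3$. At a fixed sampling interval, the i.i.d. rate $(\log n/n)^{2/5}$ is attainable in (i) exactly when $\beta\ge3/2$.

## 6 Concluding Remark

In the sampling regimes of Theorem 6, the damped components are rate-optimal at every polynomial mixing rate. Most of the mixing assumed in K17 can be dropped, and the remainder is needed by every estimator. Faster damping does not change the thresholds, because the slowly visited peaks behind Theorem 4 can recede to infinity arbitrarily slowly relative to $T$. We have not determined the minimax rates of the numerators under less frequent sampling.

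## References

[1] Aeckerle-Willems, C. & C. Strauch (2018) Sup-norm adaptive simultaneous drift estimation for ergodic diffusions, arXiv:1808.10660.

[2] Altmeyer, R. & J. Chorowski (2018) Estimation error for occupation time functionals of stationary Markov processes, *Stochastic Processes and their Applications* 128, 1830-1848.

[3] Amorino, C. & A. Gloter (2022) Malliavin calculus for the optimal estimation of the invariant density of discretely observed diffusions in intermediate regime, arXiv:2208.03253.

[4] Antos, A., L. Györfi & M. Kohler (2000) Lower bounds on the rate of convergence of nonparametric regression estimates, *Journal of Statistical Planning and Inference* 83, 91-100.

[5] Barthe, F., P. Cattiaux & C. Roberto (2005) Concentration for independent random variables with heavy tails, *Applied Mathematics Research eXpress* 2005, 39-60.

[6] Bercu, B. & A. Touati (2008) Exponential inequalities for self-normalized martingales with applications, *Annals of Applied Probability* 18, 1848-1869.

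[7] Béthencourt, L. (2021) Stable limit theorems for additive functionals of one-dimensional diffusion processes, arXiv:2104.06027.

[8] Bu, R., J. Kim & B. Wang (2023) Uniform and $L_p$ convergences for nonparametric continuous time regressions with semiparametric applications, *Journal of Econometrics* 235, 1934-1954.

[9] Dexheimer, N., C. Strauch & L. Trottner (2020) Mixing it up: A general framework for Markovian statistics, arXiv:2011.00308.

[10] Freedman, D.A. (1975) On tail probabilities for martingales, *Annals of Probability* 3, 100-118.

[11] Kanaya, S. (2017) Uniform convergence rates of kernel-based nonparametric estimators for continuous time diffusion processes: A damping function approach, *Econometric Theory* 33, 874-914. Working paper: CREATES Research Paper 2015-50.

[12] Kutoyants, Y.A. (2004) *Statistical Inference for Ergodic Diffusion Processes*, Springer.

[13] Löcherbach, E., D. Loukianova & O. Loukianov (2011) Polynomial bounds in the ergodic theorem for one-dimensional diffusions and integrability of hitting times, *Annales de l'IHP Probabilités et Statistiques* 47, 425-449.

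[14] Muckenhoupt, B. (1972) Hardy's inequality with weights, *Studia Mathematica* 44, 31-38.

[15] Revuz, D. & M. Yor (1999) *Continuous Martingales and Brownian Motion*, 3rd ed., Springer.

[16] Rio, E. (2017) *Asymptotic Theory of Weakly Dependent Random Processes*, Springer.

[17] Röckner, M. & F.-Y. Wang (2001) Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups, *Journal of Functional Analysis* 185, 564-603.

[18] Stein, E.M. (1970) *Topics in Harmonic Analysis Related to the Littlewood-Paley Theory*, Princeton University Press.

[19] Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation*, Springer.

[20] Van der Vaart, A.W. & H. van Zanten (2005) Donsker theorems for diffusions: Necessary and sufficient conditions, *Annals of Probability* 33, 1422-1451.

## 7 Appendix

We abbreviate $X_{j\Delta}$ to $X_{(j)}$, and write $E_j$ for conditional expectation given the path up to time $j\Delta$. Under A3, $R(x):=A(2+|x|)^A$ bounds $|\mu|$, $\sigma$, $|\mu'|$ and $|\sigma'|$ on $[x-1,x+1]$.

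### 7.1 Proofs of Local Time Results

**Proof of Lemma 1.** (i) By symmetry, take $x>x_0$. Let $f:=\min\{S^+/S(x),1\}$, so that $\mathcal E(f)=1/(2S(x))$. Since $f$ vanishes on half of the mass, $\operatorname{Var}_\pi f\ge\frac12\int f^2\pi\ge M(x)/2$. As $0\le f\le1$, the spectral theorem gives
$$At^{-\beta}\ge\operatorname{Cov}(f(X_0),f(X_t))\ge\operatorname{Var}_\pi f-t\mathcal E(f)\ge\frac{M(x)}2-\frac t{2S(x)}.$$
Taking $t=S(x)M(x)/2$ yields $S(x)M(x)^{1/\gamma}\le2(4A)^{1/\beta}$. Both assertions follow.

(ii) Let $0\le f\le1$ and $\epsilon>0$. Let $J$ consist of $0$ and the points where $M_0>\epsilon$. On this interval, $|S-S(0)|M_0\le C_1\epsilon^{-1/\beta}$. The Hardy inequality of Muckenhoupt (1972) states that
$$\int_0^b(f-f(0))^2\pi\le4\sup_{0<x<b}\big\{\pi([x,b])(S(x)-S(0))\big\}\int_0^b\ell f'^2.$$
Applying it on both sides of $0$, and using $\pi(J^c)\le2\epsilon$, gives
$$\operatorname{Var}_\pi f\le8C_1\epsilon^{-1/\beta}\mathcal E(f)+2\epsilon.$$
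Apply this to $P_tf$ with $\epsilon=z(t):=\frac14\operatorname{Var}_\pi P_tf$. Since $z'=-\frac12\mathcal E(P_tf)$, we get $z'\le-z^{1+1/\beta}/(8C_1)$, and so $z(t)\le(8C_1\beta/t)^\beta$. By the Markov property, symmetry and the Cauchy-Schwarz inequality, $\alpha(s)\le\sup_{0\le f\le1}\operatorname{Var}_\pi P_{s/2}f$. □

**Proof of Lemma 2.** By symmetry, take $x\ge x_0$. The function $4-6u$ on $[0,1]$ has integral one and first moment zero. For every $w>0$, Taylor's formula therefore gives
$$|H(x)|\le\Big|\int_0^1(4-6u)H(x+wu)du\Big|+Cw^2\le CM(x)/w+Cw^2.$$
Take $w=M(x)^{1/3}$ and use Lemma 1 to obtain the first assertion.

For $\psi=\sigma^2$, we use $\ell'=2\mu\pi$:
$$\ell(x)=\int_x^{x+1}[\ell(z)-(x+1-z)\ell'(z)]dz\le3R(x)^2M(x).$$

For $\psi=\mu$, write $a:=|\mu(x)|$, $\varsigma:=\sigma(x)$, $R:=R(x)$ and $d:=\varsigma/(2R)$. On $[x-d,x+d]$, both $\mu$ and $\sigma$ are within $\varsigma/2$ of their values at $x$. Recall that $(\log\ell)'=2\mu/\sigma^2$.

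Suppose $a\le\varsigma$. Then $|(\log\ell)'|\le12/\varsigma$ on this interval, so $\pi\ge c\pi(x)$ there. Hence $M(x)\ge cd\pi(x)$ and $a\pi(x)\le CRM(x)$.

Suppose $a>\varsigma$. Let $J$ be the half of the interval toward which $\mu(x)$ points. At distance $t$ from $x$ in $J$, we have $\ell\ge\ell(x)e^{kt}$ with $k:=4a/(9\varsigma^2)$. Thus
$$\pi(J)\ge\frac49\pi(x)\frac{kd^2}2=\frac{c\,a\pi(x)}{R^2},\qquad\int_J\frac1\ell\le\frac9{4a\pi(x)}.$$
By the second inequality, either $a\pi(x)\le9/(2\bar S(x))$, or $\bar S\ge\bar S(x)/2$ throughout $J$. In the latter case, Lemma 1 gives $\pi(J)\le C\bar S(x)^{-\gamma}$.

In all cases $|\psi|\pi\le CR^2\bar S^{-\gamma}$, and $BR^2$ is bounded by B1. □

**Proof of Theorem 1.** Put $Y:=S(X)$. By Lemma 1, $Y_0$ and $Y_T$ are $O_p(1)$. By (2), stationarity and Fatou's lemma, $EL_T(x_0)\le T$.

*The local time at the median.* Let $\nu$ be the law of $Y_0$, and let $m:=\Pr[|Y_0|>T]\le CT^{-\gamma}$. Define $\Phi(0):=0$, with
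$$\Phi'(z):=\nu((z,T])\ \text{ on }(0,T],\qquad\Phi'(z):=-\nu([-T,z))\ \text{ on }[-T,0),$$
and $\Phi':=0$ elsewhere. The Itô-Tanaka formula and (2) give
$$\Phi(Y_T)-\Phi(Y_0)=\int_0^T\Phi'(Y_s)dY_s+\frac12\Big[(1-m)L_T(x_0)-\int_0^T\mathbf 1_{\{|Y_s|\le T\}}ds\Big].$$
The left side is $O_p(1)$. The stochastic integral has variance
$$T\int\Phi'(z)^2dz\le CT\int_0^T(1+z)^{-2\gamma}dz\le CT^2r_T^2.$$
Both $mL_T(x_0)$ and $\int_0^T\mathbf 1_{\{|Y_s|>T\}}ds$ have mean at most $mT\le CTr_T$. Hence $L_T(x_0)-T=O_p(Tr_T)$.

*Other levels.* The process $Y$ is a time change of a Brownian motion started at $Y_0$, with the same local times. Let $\zeta$ be the largest local time that this Brownian motion accumulates at any level before hitting $0$. By scaling, $\zeta/|Y_0|$ is finite with a fixed law, so $\zeta=O_p(1)$.

Let $Z(u,z)$ be the local time accumulated at level $z$ from that hitting time until the local time at $0$ first exceeds $u$. The process $u\mapsto Z(u,\cdot)$ is nondecreasing and right-continuous, with independent increments. By the second Ray-Knight theorem (Revuz and Yor, 1999, Ch. XI), each of $z\mapsto Z(u,\pm z)$, $z\ge0$, is a nonnegative continuous martingale started at $u$, with $d\langle Z\rangle=4Z\,dz$.

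Fix $a\ge1$ and put $U:=aT$. The event $\{L_T(x_0)<U\}$ has probability at least $1-1/a$. On it, we can bracket the local time accumulated after the hitting time between $Z(u-,\cdot)$ and $Z(u,\cdot)$ at $u=L_T(x_0)$. This gives
$$L_T(x)\le\zeta+Z(U,S(x)),\qquad|L_T(x)-L_T(x_0)|\le\zeta+\sup_{u\le U}|Z(u,S(x))-u|. \tag{5}$$
The martingale maximal inequality gives $\Pr[\sup_zZ(U,z)>aU]\le2/a$. This proves $\Lambda_T=O_p(1)$, and hence the bound $1$ in the minimum in (3).

For fixed $u\le U$, stop each spatial martingale when $|Z-u|$ reaches $t$. Its quadratic variation up to level $b$ is then at most $4b(U+t)$. We apply the exponential martingale inequality, followed by Etemadi's maximal inequality for the independent increments in $u$:
$$\Pr\Big[\sup_{u\le U,\,|z|\le b}|Z(u,z)-u|>3t\Big]\le12\exp\Big\{-\frac{t^2}{8b(U+t)}\Big\}.$$
Take $b=2^k\in[1,2T]$ and $t=q\sqrt{U2^k\varpi(2^k/y)}$. The sum of these probabilities over $k$ is at most
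$$12\sum_k\big(e+|k\log2-\log y|\big)^{-q^2/16}+12\sum_{2^k\le2T}\exp\big\{-q\sqrt{T/2^k}/16\big\}.$$
This tends to zero as $q\to\infty$, uniformly in $T$ and $y$. With (5), it proves (3) for $\bar S(x)\le T$. For other $x$, the minimum in (3) equals one. □

**Proof of Theorem 2.** Let $\mathcal L$ be the generator and $Q:=\Delta^{-1}\int_0^\Delta P_sds$. Set $\phi(0):=0$ and, for $z>0$,
$$\phi(z):=\frac1{1-e^{-z}}-\frac1z=z\int_0^\infty e^{-zs}(\lfloor s\rfloor+1-s)ds.$$
We use Stein's multiplier theorem (1970, Ch. IV). For a symmetric Markov semigroup and $1<p<\infty$, a spectral multiplier $z\int_0^\infty e^{-zs}k(s)ds$ with $|k|\le1$ is bounded on $L^p(\pi)$ by a constant depending only on $p$. Thus $u:=\phi(-\Delta\mathcal L)f$ satisfies
$$\|u\|_p\le C_p\|f\|_p,\qquad(I-P_\Delta)u=f-Qf.$$
Consequently $D(f)=\sum_{j<n}\xi_j+u(X_0)-u(X_T)$, with martingale differences
$$\xi_j:=f(X_{(j)})-\Delta^{-1}\int_{j\Delta}^{(j+1)\Delta}f(X_s)ds+u(X_{(j+1)})-u(X_{(j)}).$$
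Define $\Gamma f:=f^2+Q(f^2)+u^2+P_\Delta(u^2)$, so that $\|\Gamma f\|_p\le C_p\|f\|_{2p}^2$ for $p\ge1$. By Jensen's inequality and (2),
$$V:=\sum_{j<n}(\xi_j^2+E_j\xi_j^2)\le12\sum_{j<n}\Gamma f(X_{(j)})+4\Lambda_Tn\|f\|_2^2+4u(X_T)^2. \tag{6}$$
Theorem 2.1 of Bercu and Touati (2008) gives $\Pr[|\sum\xi_j|\ge t,\ V\le v]\le2e^{-t^2/2v}$. These facts hold for every $f$ having all moments under $\pi$.

We now iterate. Put $m:=\int f^2\pi\le1$, $f_0:=f$ and $f_{k+1}:=\Gamma f_k$. Let $u_k$ and $V_k$ correspond to $f_k$, and write $\Sigma_k:=\sum_{j<n}f_k(X_{(j)})$. Since $|f|\le1$, induction gives $\|f_k\|_p^p\le C_{k,p}\,m$ for $k,p\ge1$.

Let $N:=\lceil2(a+1)/\varepsilon\rceil$. Outside an event of probability $Cn^{-a}$, the following hold for all $k\le N$:

- $|u_k(X_0)|+|u_k(X_T)|\le n^\varepsilon$, by Markov's inequality with a high moment;
- $V_k\le n^{a+1}$ and $\Sigma_{N+1}\le n^{a+1}$, by Markov's inequality;
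- the martingale for $f_k$ is at most $C\sqrt{(V_k+1)\log n}$ in absolute value, by the Bercu-Touati inequality at dyadic values of $v$.

With $b:=\Lambda_Tnm+n^{2\varepsilon}$, (6) then yields
$$|D(f_k)|\le C\sqrt{(\Sigma_{k+1}+b)\log n},\qquad0\le k\le N. \tag{7}$$
For $k\ge1$, (2) gives $\Sigma_k\le Cb+|D(f_k)|$. Hence $z_k:=1+\Sigma_k/b$ satisfies
$$z_k\le C+C\sqrt{z_{k+1}(\log n)/b}\le C+Cn^{-\varepsilon/2}z_{k+1}.$$
Since $z_{N+1}\le1+n^{a+1}$, the choice of $N$ gives $z_1\le C$. Now (7) with $k=0$ proves the theorem with $2\varepsilon$ in place of $\varepsilon$, which suffices. □

### 7.2 Proofs of Upper Bounds

For every finite signed measure $\nu$,
$$\sup_x\Big|\int K_h(z-x)\nu(dz)\Big|\le\frac Ch\sup_{|J|\le h}|\nu(J)|, \tag{8}$$
where $J$ ranges over intervals. To see this, let $V_k$ be the variation of $K$ on $[k,k+1)$. On that cell, $K$ is a signed mixture of indicators of subintervals, with total weight at most $\int_k^{k+1}|K|+2V_k$. These weights are summable by B2.

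**Proof of Theorem 3.** Divide $\mathbb R$ into $n$ intervals $I_i$ of $\pi$-mass $1/n$. For an interval $J$, let $J^\circ$ be the union of the cells it contains. There are at most $n^2$ nonempty sets $J^\circ$, and $J\setminus J^\circ$ meets at most two cells. Let $N(J):=\sum_{j<n}\mathbf 1_J(X_{(j)})$.

Fix $\varepsilon<(1-\theta)/4$. Apply Theorem 2 with $a=3$ to all the functions $\mathbf 1_{I_i}$ and $A^{-1}B\psi\mathbf 1_{J^\circ}$. Since $\Lambda_T=O_p(1)$ and $(B\psi)^2\pi\le A^2$, we obtain
$$\max_iN(I_i)=O_p(n^\varepsilon),\qquad\sup_{|J|\le h}|D(B\psi\mathbf 1_J)|=O_p(\sqrt{nh\log n}). \tag{9}$$
Here the two boundary cells contribute at most $2A(\max_iN(I_i)+\Lambda_T)$.

By (2),
$$G_\psi(x)-\bar G_\psi(x)=\frac1nD\big(K_h(\cdot-x)B\psi\big)+\Big(\frac{L_T(x_0)}T-1\Big)\bar G_\psi(x)+\int K_h(z-x)F(z)dz,$$
where $F:=H\cdot(L_T-L_T(x_0))/T$. The first term is uniformly $O_p(\sqrt{(\log n)/nh})$, by (8) and (9). The second is $O_p(r_T)$ by Theorem 1, and $r_T$ is at most a constant times each rate claimed.

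For the third term, suppose $|H|\le C\bar S^{-b}$. Use (3), with $y=T$ if $b<1/2$ and $y=1$ otherwise. This gives
$$\|F\|=\begin{cases}O_p(T^{-b}),&b<1/2,\\O_p(\sqrt{(\log\log T)/T}),&b=1/2,\\O_p(T^{-1/2}),&b>1/2.\end{cases}$$
Lemma 2 allows $b=2\gamma/3$, which gives $O_p(\rho_T)$. For the numerators it allows $b=\gamma$, which gives $O_p(r_T)$.

Finally, let $1<\beta<3$, so that $1/2<\gamma<3/4$, and take $y=h^{-3/\gamma}$ in (3). On $\{\bar S\le y\}$,
$$|F|\le O_p(1)\,T^{-1/2}y^{1/2-2\gamma/3}=O_p\big(\sqrt{h^{1-3/\beta}/T}\big).$$
On the complement, we use $|H|\le A\pi$, $|K_h|\le C/h$ and Lemma 1 on dyadic shells. The contribution is at most
$$\frac{O_p(1)}{h\sqrt T}\sum_{k\ge0}(2^ky)^{1/2-\gamma}\sqrt{\varpi(2^{k+1})}=O_p\big(\sqrt{h^{1-3/\beta}/T}\big).$$
Taking the smaller of this bound and $\rho_T$ gives $v_T(h)$. □

**Proof of Theorem 5.** Write $(k,\psi)=(1,\mu)$ or $(2,\sigma^2)$. Taylor's formula gives $\|\bar G_\psi-H\|\le Ch^2$. By Theorem 3, it suffices to show that
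$$\|\hat\Psi_\psi-G_\psi\|=O_p\big(\sqrt\Delta+\Delta^{k/2-1}\sqrt{(\log n)/nh}\big). \tag{10}$$

Let $Z_j$ be the increment over $[j\Delta,(j+1)\Delta]$ of the process stopped on leaving $(X_{(j)}-1,X_{(j)}+1)$. Let $\iota_j$ indicate that it is stopped, and put $R_j:=R(X_{(j)})$. The Burkholder-Davis-Gundy inequality and Itô's formula give, for $q\ge1$,
$$E_j\iota_j\le E_j|Z_j|^q\le C_qR_j^q\Delta^{q/2},\qquad|E_jZ_j^k-\Delta\psi(X_{(j)})|\le CR_j^3\Delta^{3/2}. \tag{11}$$

*Stopping.* Linear growth gives $E_j|X_{(j+1)}-X_{(j)}|^4\le C(1+|X_{(j)}|)^4$. Replacing the increments in $\hat\Psi_\psi$ by $Z_j$ changes it uniformly by at most
$$\frac C{Th}\sum_{j<n}B(X_{(j)})\,\iota_j\big(1+|X_{(j+1)}-X_{(j)}|^2\big).$$
By the Cauchy-Schwarz inequality, (11) and B1, this has mean at most $C_q\Delta^{q/4-1}/h$. For large $q$, it is $o(\sqrt\Delta)$.

*Conditional means.* Since $\pi\le A$, the proof of (9) also applies with $1$ in place of $B\psi$. Hence $\sup_{|J|\le h}N(J)=O_p(nh)$. By (8), (11) and B1, replacing $E_jZ_j^k$ by $\Delta\psi(X_{(j)})$ costs $O_p(\sqrt\Delta)$.

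*Martingale part.* Put $\eta_j:=\Delta^{-k/2}B(X_{(j)})(Z_j^k-E_jZ_j^k)$, so that $E_j|\eta_j|^q\le C_q$. With $\varepsilon$ as in (9), let $\eta_j'$ be $\eta_j\mathbf 1_{\{|\eta_j|\le n^\varepsilon\}}$ minus its conditional mean. Then $E\sum_j|\eta_j-\eta_j'|\to0$. Freedman's (1975) inequality gives
$$\Pr\Big[\Big|\sum_j\mathbf 1_{J^\circ}(X_{(j)})\eta_j'\Big|\ge t,\ N(J^\circ)\le anh\Big]\le2\exp\Big\{-\frac{ct^2}{anh+n^\varepsilon t}\Big\}.$$
Take $t$ to be a large multiple of $\sqrt{nh\log n}$, and sum over the sets $J^\circ$. By (9), boundary cells add $O_p(n^{2\varepsilon})$. Therefore
$$\sup_{|J|\le h}\Big|\sum_j\mathbf 1_J(X_{(j)})\eta_j\Big|=O_p(\sqrt{nh\log n}),$$
and (8) gives (10). □

### 7.3 Proofs of Lower Bounds

We use two standard facts (Tsybakov, 2009, Theorems 2.2 and 2.5). Suppose the targets under the hypotheses are pairwise at least $2a$ apart.

- **(T1)** With two hypotheses and Kullback-Leibler divergence at most $1/2$, the average probability of an error of at least $a$ is at least $1/4$.
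- **(T2)** With hypotheses $\mathbb P_0,\dots,\mathbb P_N$, where $N\to\infty$ and $\mathrm{KL}(\mathbb P_i,\mathbb P_0)\le(\log N)/10$, the largest such probability stays bounded away from zero.

We specify a diffusion by $(\sigma,\pi)$, with $\mu=\sigma\sigma'+\sigma^2(\log\pi)'/2$. Given $(\sigma,\pi_0)$ and a bounded smooth $g$, let $\pi_g\propto\pi_0e^g$. Let $\mathbb P_g$ be the stationary path law on $[0,T]$ for $(\sigma,\pi_g)$. Replacing $g$ by $g+d$ adds $\sigma^2d'/2$ to the drift. When $\sigma d'$ is bounded, Girsanov's theorem gives
$$\mathrm{KL}(\mathbb P_{g+d},\mathbb P_g)\le2\|d\|+\frac T8\int\sigma^2d'^2\pi_{g+d}. \tag{12}$$
Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\varphi(0)=1$. Below, $\delta_0>0$ is a sufficiently small constant.

**A Family of Slowly Mixing Diffusions:** Fix a smooth $\chi$ with $|\chi|\le1$ and $\chi(x)=\operatorname{sign}x$ for $|x|\ge1$.

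**Lemma 3.** *Suppose B1. Let $\lambda:\mathbb R\to(0,1]$ be smooth, with $\lambda=1$ on $(-\infty,2]$, $|\lambda'|\le1$ and $|\lambda\lambda''|\le C_0$. Put*
$$\sigma:=\lambda^{1+3/(2\beta)},\qquad\pi_0(x)\propto\exp\Big\{-2\int_0^x\chi/\lambda\Big\}.$$
*If $g$ is smooth and $|g|+|\lambda g'|+|\lambda^2g''|\le1$, then $(\sigma,\pi_g)$ belongs to $\mathcal P_1(\beta,A)$ for $A\ge A_0(\beta,B,C_0)$. Its coefficients are bounded and Lipschitz, and $|\pi_g^{(k)}|\le C\lambda^{2-k}$ for $k=0,1,2$.*

**Proof.** The normalizing constant of $\pi_0$ lies between two absolute positive constants. For $x\ge1$,
$$(\log(\pi_0/\lambda^2))'=-2(1+\lambda')/\lambda\le0,$$
so $\pi_0\le C\lambda^2$ on $\mathbb R$. For $k=1,2$, the $k$-th derivatives of $\log\sigma$ and $\log\pi_g$ are $O(\lambda^{-k})$. Since $\sigma\le\lambda$, this gives the bounds on $\pi_g^{(k)}$ and shows that $\mu$, $\mu'$ and $\sigma'$ are bounded. The process is recurrent because $\sigma^2\pi_g$ is bounded.

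It remains to check the condition of Lemma 1(ii). The factor $e^g$ changes it only by a constant, so take $g=0$. For $x\le1$, it is immediate from the exponential left tail.

For $x\ge1$, put $m:=\pi_0\lambda\le C\lambda^3$. Then $m'=(\lambda'-2)\pi_0\le-\pi_0$, so $M_0\le m$. Moreover,
$$(m^{-1/\gamma})'\ge\frac{m^{-1/\beta}}{\gamma\pi_0\lambda^2}\ge\frac c{\pi_0\lambda^{2+3/\beta}}=cS'.$$
Hence $S(x)-S(1)\le Cm(x)^{-1/\gamma}\le CM_0(x)^{-1/\gamma}$. □

For $a\ge4$ and $w\le1/4$, say that $\lambda$ has a *notch* of width $w$ at $a$ if:

- $w/2\le\lambda(x)\le w$ for $|x-a|\le w$;
- $\lambda(x)=|x-a|$ for $w\le|x-a|\le1/2$;
- $1/2\le\lambda(x)\le1$ for $1/2\le|x-a|\le2$, and $\lambda=1$ near $a\pm2$.

To obtain such a notch, smooth the corners of $\min\{1,\max\{|x-a|,w/2\}\}$, at scale $w$ for the inner corners and at a fixed scale for the outer ones. The constant $C_0$ is then absolute.

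The ratio $\pi_0/\lambda^2$ is constant on $[a-1/2,a-w]$. It changes by bounded factors on $[a-2,a-1/2]$ and on $[a-w,a+w]$. Therefore
$$\pi_0\ge c\,\pi_0(a-2)\lambda^2\quad\text{on }[a-2,a+w]. \tag{13}$$

**Two Hypotheses at a Notch:** Let $T^{-\gamma/3}\le w\le w_0$, with $w_0$ a small constant. Suppose $g$ is as in Lemma 3 and vanishes on $[a-w,a+w]$. Put
$$d(x):=\delta\varphi((x-a)/w),\qquad\delta:=\delta_0(Tw^{3/\gamma})^{-1/2}\le\delta_0. \tag{14}$$
Then $g+d$ also satisfies Lemma 3. On the support of $d$, $\sigma^2\le w^{2+3/\beta}$ and the invariant mass is $O(w^3)$. By (12),
$$\mathrm{KL}(\mathbb P_{g+d},\mathbb P_g)\le2\delta+CT\delta^2w^{3/\gamma}\le1/2. \tag{15}$$

The difference of the targets is $\Theta:=B(\pi_{g+d}-\pi_g)=B\pi_g(e^d/Z-1)$, where $1\le Z\le1+C\delta w^3$. By (13) and Lemma 3,
$$\Theta(a)\ge c_a\delta w^2,\qquad\|\Theta'\|\le C\delta w.$$
Here $c_a>0$ depends only on $B(a)$ and on $\lambda$ to the left of $a-2$. Consequently
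$$\int K_h(z-a)\Theta(z)dz\ge(c_a-Ch/w)\,\delta_0T^{-1/2}w^{(1-3/\beta)/2}. \tag{16}$$
This also holds for $h=0$ if the left side is read as $\Theta(a)$.

**Proof of Theorem 4.** We place notches at $a_k:=4k$, choosing their widths $w_k$ and sample sizes $n_k$ inductively. The first $k-1$ notches determine $c_{a_k}$. With $C$ as in (16), choose $C_k\ge1$ such that $C/C_k\le c_{a_k}/2$.

For $w=C_k(h\vee T^{-\gamma/3})$, the right side of (16) is at least $c_k'v_T(h)$, where $c_k'>0$ does not depend on $n$. Choose $n_k>n_{k-1}$ so large that $w\le w_0$ and $2\varepsilon_{n_k}\le c_k'$. Let $w_k$ be this width, and let $d_k$ be the corresponding function in (14).

This defines a single function $\lambda$. For $\omega\in\{0,1\}^{\mathbb N}$, put $g_\omega:=\sum_k\omega_kd_k$. Every $(\sigma,\pi_{g_\omega})$ satisfies Lemma 3. Let $p_k(\omega)$ be the probability in the theorem for this process at $n=n_k$.

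Give $\omega$ independent fair coordinates. Conditioning on all coordinates but the $k$-th, (15), (16) and (T1) give $E_\omega p_k\ge1/4$. By Fatou's lemma, $E_\omega\limsup_kp_k\ge1/4$, so some $\omega$ has the required property. Taking $h=0$ proves the last assertion. □

**Proof of Corollary 1.** Since $n\ge T$, we have $(\log n)/n\le(\log T)/T$ for large $T$. If $\beta\ge3/2$, then A2 also holds with exponent $3/2$, for which $v_T(h)\le(Th)^{-1/2}$. Theorem 3 then gives (4) whenever $h\ge T^{-\theta}$.

Now let $\beta<3/2$ and $h=T^{-\theta}$. If $\beta\ge3(1-\theta)/(1+3\theta)$, then $\rho_T\le(Th)^{-1/2}$, and Theorem 3 again gives (4). Otherwise, both terms in the minimum defining $v_T(h)$ exceed $(Th)^{-1/2}$ by a positive power of $T$. Theorem 4, with $\tilde G_n=\hat\Pi$ and $\varepsilon_n=1/\log T$, then refutes (4).

For necessity in (ii), apply this last case to $h=T^{-\theta'}$ with $0<\theta'<\min\{\theta,1/5\}$. □

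**Proof of Theorem 6.** The upper bounds follow from Theorems 3 and 5, together with $\|\bar G_1-B\pi\|\le Ch^2$. We prove the lower bounds term by term. Steps 1–3 allow observation of the whole path.

*Step 1: $r_T$ for all three targets.* Take $\sigma=1$ and $\pi_0\propto(1+x^2)^{-\beta-1/2}$. In the tails, $M_0\asymp|x|^{-2\beta}$ and $|S|\asymp|x|^{2\beta+2}$, so Lemma 1(ii) applies. If $g$ and its first three derivatives are bounded by one, then $(1,\pi_g)$ lies in all three classes for large $A$.

For $b\ge2$, let $\varphi_b(x):=\varphi(4(x-b)/b)$. Then
$$\int\varphi_b\pi_0\asymp b^{-2\beta},\qquad\int\varphi_b'^2\pi_0\asymp b^{-2\beta-2},$$
and the supports are disjoint for dyadic $b$. Choose
$$g:=\begin{cases}\delta_0\varphi_b\ \text{ with }b=T^{1/(2+2\beta)},&\beta<1,\\ \delta_0(TN)^{-1/2}\sum_{k=1}^N4^k\varphi_{2^k}\ \text{ with }N=\lfloor\tfrac18\log_2T\rfloor,&\beta=1,\\ \delta_0T^{-1/2}\varphi_2,&\beta>1.\end{cases}$$
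In each case, (12) gives $\mathrm{KL}(\mathbb P_g,\mathbb P_0)\le C\delta_0$, while
$$Z:=\int e^g\pi_0\ge1+\int g\pi_0\ge1+cr_T.$$
Since $g$ vanishes near $x=1$, the perturbation divides each target at that point by $Z$. All three targets are nonzero there, so (T1) gives the lower bound $r_T$. This proves (iii), the term $T^{-\gamma}$ in (ii), and the term $\rho_T$ in (i) when $\beta>3$.

*Step 2: $(\log T/T)^{2/5}$ in (ii).* This is the usual construction. Keep the same $(\sigma,\pi_0)$, and put $h:=(\log T/T)^{1/5}$. Let $g_i:=\delta_0h^3\varphi((\cdot-x_i)/h)$ for the points $x_i=3ih\in(0,1]$. The targets $B\pi_{g_i}'/2$ are $ch^2$ apart from each other and from $B\pi_0'/2$. By (12), the divergences are at most $2\delta_0+C\delta_0^2\log T$. Now apply (T2).

*Step 3: $\rho_T$ in (i) for $\beta\le3$.* For $\beta<3$, use one notch at $a=4$ with $w=T^{-\gamma/3}$. The claim follows from (15), (16) with $h=0$, and (T1).

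For $\beta=3$, use one notch at $a=4$ of width $T^{-1/8}/2$. Consider the dyadic numbers $b\in[T^{-1/8},T^{-1/16}]$, of which there are $N\asymp\log T$. Put
$$g_b(x):=\delta_0\rho_Tb^{-2}\varphi\big(4(x-a+b)/b\big).$$
These functions have disjoint supports on the left slope of the notch, and they satisfy Lemma 3. On the support of $g_b$, we have $\pi_0\asymp b^2$ and $\sigma^2\asymp b^3$. Thus (12) gives
$$\mathrm{KL}(\mathbb P_{g_b},\mathbb P_0)\le o(1)+C\delta_0^2T\rho_T^2\le(\log N)/10.$$
The normalizing factors are $1+O(b\rho_T)=1+o(\rho_T)$. At the point $a-b$, the target under $g_b$ therefore exceeds every other target by at least $c\rho_T$. Now apply (T2).

*Step 4: $(\log n/n)^{2/5}$ in (i).* Put $h:=(\log n/n)^{1/5}$. If $\Delta<h^2$, then $T^{-1/2}\ge(h\sqrt n)^{-1}\ge h^2$ for large $n$, and the bound $\rho_T$ suffices. So assume $\Delta\ge h^2$.

As in Amorino and Gloter (2022), we perturb the diffusion coefficient. We do so by a change of variable, which keeps the likelihood explicit. Let $V$ be the stationary solution of $dV=-V\,ds+\sqrt2\,dW$. With $x_i=3ih\in(0,1]$, define
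$$F_i(x):=x+\delta_0h^3\varphi((x-x_i)/h),\qquad X:=F_i^{-1}(V).$$
The null hypothesis is $X=V$.

Under hypothesis $i$, the coefficients are $\sigma=\sqrt2/F_i'$ and $\mu=-F_i/F_i'-F_i''/F_i'^3$. The invariant density is $p(F_i)F_i'$, where $p$ is the standard normal density. The mixing coefficients are those of $V$, and $F_i'''$ is uniformly bounded. Hence all these processes lie in $\mathcal P_1(\beta,A)$ for large $A$, and their targets are $ch^2$ apart.

Write $F_i^{-1}(v)=v+\tau(v)$. Then $\tau$ is supported on an interval of length $2h$, with $|\tau|\le\delta_0h^3$ and $|\tau'|\le C\delta_0h^2$. Let $\mathbf V$ be the vector of sampled values of $V$, with covariance matrix $\Sigma$, and let $\boldsymbol\tau:=(\tau(V_{j\Delta}))_j$. The divergence of the discrete sample from the null is
$$E\Big[\mathbf V^\top\Sigma^{-1}\boldsymbol\tau+\tfrac12\boldsymbol\tau^\top\Sigma^{-1}\boldsymbol\tau-\sum_{j=0}^n\log(1+\tau'(V_{j\Delta}))\Big].$$
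By Gaussian integration by parts, the first term has mean $(n+1)E\tau'(V_0)$. Since $\Sigma$ is an AR(1) covariance matrix, its inverse has norm at most $(1+e^{-\Delta})/(1-e^{-\Delta})\le C/\Delta$. Using $t-\log(1+t)\le t^2$ for $|t|\le1/2$, the divergence is at most
$$C\delta_0^2n\big(h^5+h^7/\Delta\big)\le C\delta_0^2\log n.$$
The number of hypotheses is of order $1/h$, so (T2) completes the proof. □
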